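# Efficiency of AIC-Type Criteria Along the Regularization Path in High-Dimensional Misspecified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flynn, Hurvich and Simonoff (2013) proved that $C_p$, $AIC$, $AIC_c$ and $GCV$ select the tuning parameter of a penalized regression efficiently when the number of predictors is $o(n)$ and shrinkage is negligible. We show that under their assumptions the unpenalized estimator is already efficient. We then prove efficiency with no restriction on the amount of shrinkage and with possibly many more predictors than observations. The result covers the Lasso, SCAD and MCP, an unknown variance, and errors that may be discrete or have only four moments. It extends to generalized linear models with known or unknown dispersion. The main assumptions are a sparse eigenvalue condition and a Lindeberg condition relating the leverages to the best attainable loss. An example shows that the resulting moment threshold is sharp up to logarithms. A second example shows that, for SCAD, using the number of nonzero coefficients as the degrees of freedom can destroy efficiency.

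## 1. Introduction

A penalized likelihood estimator maximizes
$$\frac1n l(\beta)-\sum_{j=1}^d p_\lambda(|\beta_j|) \tag{1}$$
over $\beta\in\mathbb R^d$, where $l$ is a working log-likelihood and $p_\lambda$ is a penalty such as the Lasso (Tibshirani, 1996), SCAD (Fan and Li, 2001) or MCP (Zhang, 2010). When no candidate model is correct, a rule for choosing $\lambda$ is called *efficient* if its loss is asymptotically equivalent to the smallest loss among the candidates (Shibata, 1981; Li, 1987).

Zhang, Li and Tsai (2010) established efficiency of $AIC$-type rules given a consistent variance estimate. Flynn, Hurvich and Simonoff (2013), hereafter FHS, removed the need for that estimate and also treated generalized linear models (GLMs) without a dispersion parameter. Both papers reduce the problem to subset selection by assuming that each penalized fit is close to the unpenalized fit on the same variables. The sufficient conditions offered for this keep $\sqrt n\lambda$ bounded, whereas sparse fits typically need $\sqrt n\lambda$ of order $\sqrt{\log d}$. FHS left two cases open: $d\gg n$, and GLMs with unknown dispersion.

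A separate line of work handles shrinkage through Stein's identity. For Gaussian errors, Zou, Hastie and Tibshirani (2007) and Zhang (2010) found the degrees of freedom of the Lasso and of concave penalties. For Gaussian errors with known variance, Donoho and Johnstone (1995) analyzed tuned soft thresholding, and Bellec and Zhang (2021) obtained oracle inequalities for finite families of Lipschitz estimators, with no condition on the design. Miolane and Montanari (2021) studied Lasso tuning for Gaussian random designs with $d$ proportional to $n$. For non-Gaussian errors, Fathi, Goldstein, Reinert and Saumard (2022) bounded the bias of Stein's risk estimate, with applications to James–Stein shrinkage and soft thresholding. For penalized GLMs of fixed dimension, Ninomiya and Kawano (2016) and Umezu et al. (2019) derived asymptotic bias corrections. To our knowledge, no existing result gives efficiency along the path for a high-dimensional fixed design with general errors, or with binary responses.

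We prove such a result, and it goes beyond FHS in three ways. First, $\lambda$ is not restricted to a range where shrinkage is negligible, and their summability condition over all $2^d$ subsets is dropped. Second, $\log d$ may grow like a small power of $n$, and the candidate fits may contain nearly $n$ variables, up to logarithmic factors. Third, GLMs with unknown dispersion are included. In exchange we need a two-sided sparse eigenvalue condition that dominates the concavity of the penalty, a Lindeberg condition, and logarithmic margins on the model size and the optimal loss.

Section 2 treats linear regression and Section 3 treats GLMs. Section 4 gives the two counterexamples, and Section 5 concludes. All proofs are in the appendices.

## 2. Linear Model

Dependence on $n$ is suppressed, and $\ell=\log(n+d)$. Let
$$y=\mu+\varepsilon,$$
where $\mu\in\mathbb R^n$ is arbitrary. The $\varepsilon_i$ are independent with mean zero and a fixed unknown variance $\sigma^2>0$. Their distributions may depend on $i$ and $n$. The $n\times d$ design $X$ is deterministic with rows $x_i^T$, and $l(\beta)=-\|y-X\beta\|^2/2$.

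The penalty has $p_\lambda(0)=0$. Either $p'_\lambda(t)=\lambda$, which is the Lasso and for which we set $\gamma=0$, or
$$p'_\lambda(t)=\min\{\lambda,\ \gamma(a\lambda-t)_+\},\qquad t>0,$$
for constants $\gamma>0$ and $a\ge1/\gamma$. SCAD has $\gamma=1/(a-1)$ and MCP has $\gamma=1/a$.

A *fit* at $\lambda\ge0$ is a stationary point $\hat\beta_\lambda$ of (1). That is, $n^{-1}\partial_jl(\hat\beta_\lambda)$ equals $\operatorname{sgn}(\hat\beta_{\lambda j})p'_\lambda(|\hat\beta_{\lambda j}|)$ when $\hat\beta_{\lambda j}\ne0$, and lies in $[-\lambda,\lambda]$ otherwise. Its number of nonzero coefficients is $k_\lambda$. Its loss, which we do not divide by $n$, is
$$L_\lambda=\|X\hat\beta_\lambda-\mu\|^2 .$$

### 2.1 Model Selection Procedures

For a fit with support $S$, put $H_S=X_S^TX_S/n$ and $P_S=\operatorname{diag}\{p''_\lambda(|\hat\beta_{\lambda j}|):j\in S\}$, using either one-sided derivative at a kink. Define
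$$df_\lambda=\operatorname{tr}\{(H_S+P_S)^{-1}H_S\}. \tag{2}$$
This is the divergence formula of Zhang (2010). For the Lasso, $df_\lambda=k_\lambda$. With $\hat\sigma^2_\lambda=\|y-X\hat\beta_\lambda\|^2/n$, the criteria are
$$AIC_\lambda=\log\hat\sigma_\lambda^2+\frac{2df_\lambda}{n},\qquad AIC_{c,\lambda}=\log\hat\sigma_\lambda^2+\frac{2(df_\lambda+1)}{n-df_\lambda-2},$$
$$GCV_\lambda=\frac{\hat\sigma_\lambda^2}{(1-df_\lambda/n)^2},\qquad C_{p,\lambda}=\hat\sigma_\lambda^2+\frac{2\tilde\sigma^2df_\lambda}{n}.$$
Here $\tilde\sigma^2$ is the full least squares residual sum of squares divided by $n-\operatorname{rank}X-1$. We consider $C_p$ only when $\operatorname{rank}X\le n/2$.

### 2.2 Efficiency Results

We first describe the scope of the existing theorem. Let $R_S$ be the expected loss of least squares on $S\subset\{1,\dots,d\}$. Assumption (A3) of FHS is that $\sum_SR_S^{-q}\to0$ for a fixed $q$, the sum running over all subsets. Their alternative (A3\*) is that $\sum_St^{R_S}\to0$ for every $t\in(0,1)$.

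**Lemma 2.1.** *Under either assumption, $R_{\{1,\dots,d\}}/\min_SR_S\to1$.*

Under the assumptions of FHS, the loss of every fit is uniformly equivalent to $R_S$ for its support $S$. Lemma 2.1 therefore shows that the fixed choice $\lambda=0$ is efficient whenever their theorem applies.

Our assumptions involve a maximal model size $s\in\{1,\dots,d\}$, an integer $m$ that may exceed $d$, and a number $r$, all depending on $n$. Define the sparse leverages
$$h_i=\frac1n\max_{|U|\le m}\sum_{j\in U}x_{ij}^2 .$$

- **(B1)** There are constants $\gamma<\kappa_-\le\kappa_+$ such that $\kappa_-\|v\|^2\le\|Xv\|^2/n\le\kappa_+\|v\|^2$ for every $v$ with at most $m$ nonzero entries.
- **(B2)** $E\varepsilon_i^4$ is bounded uniformly in $i$ and $n$.
- **(B3)** $s/m\to0$ and $s\ell^2/n\to0$.
- **(B4)** $r/\ell^{34}\to\infty$ and $\displaystyle\sum_{i=1}^nh_i\,E\big[\varepsilon_i^2\,1\{h_i\varepsilon_i^2>\ell^{-14}\}\big]=o(r\ell^{-9})$.

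Assumption (B1) is the sparse Riesz condition of Zhang and Huang (2008), combined with the sparse convexity condition of Zhang (2010). None of the assumptions involves $\mu$ or $\lambda$.

**Lemma 2.2.** *(i) If $E|\varepsilon_i|^q$ is uniformly bounded for some $q\ge4$, then (B4) holds with $r=\ell^{35}+\ell^{7q}\sum_ih_i^{q/2}$.*

*(ii) If $Ee^{c|\varepsilon_i|}$ is uniformly bounded for some $c>0$ and $\max_ih_i=O(\ell^{-17})$, then (B4) holds with $r=\ell^{35}$.*

For bounded predictors $h_i=O(m/n)$, so part (ii) allows $m$ of order $n/\ell^{17}$.

Call $\lambda$ *admissible* if it has a fit with $k_\lambda\le s$. For large $n$ this fit is unique, by Lemma A.2 below. Let $\Lambda$ be any nonempty set of admissible values. It may be a continuum and may depend on the data.

**Theorem 2.1.** *Assume (B1)–(B4), and let $\hat\lambda$ minimize $AIC$, $AIC_c$, $GCV$ or $C_p$ over $\Lambda$. Then*
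$$L_{\hat\lambda}\le(1+o_p(1))\inf_{\lambda\in\Lambda}L_\lambda+o_p(r). \tag{3}$$
*In particular, if $r/\inf_\Lambda L_\lambda=O_p(1)$, then $L_{\hat\lambda}/\inf_\Lambda L_\lambda\to_p1$.*

*Remark 1.* If $d\ell^2/n\to0$ and the eigenvalues of $X^TX/n$ lie in $[\kappa_-,\kappa_+]$, we may take $s=d$ and $m=n$. The theorem then applies to $\Lambda=[0,\infty)$ and to every $[0,\lambda_{\max}]$. If $d>n$, it applies to the usual practice of following the path until the model size exceeds a cap $s$.

## 3. GLMs with Known or Unknown Dispersion

Now let $l(\beta)=\sum_i\{y_ix_i^T\beta-b(x_i^T\beta)\}$. Fix a compact interval $\Theta$ on which $b$ is three times continuously differentiable and $b''\ge b_->0$. The responses are independent, with
$$Ey_i=\mu_i=b'(\theta_{0i}),\qquad \operatorname{Var}y_i=\phi\,b''(\theta_{0i}),\qquad\theta_{0i}\in\Theta,$$
where $\phi>0$ is fixed. The vector $\theta_0$ need not lie in the column space of $X$, and $y_i$ need not follow an exponential family. For logistic regression the variance relation holds automatically, with $\phi=1$.

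Put $\varepsilon=y-\mu$ and $\hat\theta_\lambda=X\hat\beta_\lambda$. We use twice the Kullback–Leibler loss of the working model,
$$L_\lambda=2\sum_i\{b(\hat\theta_{\lambda i})-b(\theta_{0i})-\mu_i(\hat\theta_{\lambda i}-\theta_{0i})\}.$$
Three definitions change. In (2), $H_S=X_S^T\operatorname{diag}\{b''(\hat\theta_{\lambda i})\}X_S/n$. In (B1), we require $b_-\kappa_->\gamma$ in place of $\kappa_->\gamma$. An admissible fit must also satisfy $\hat\theta_\lambda\in\Theta^n$, which can be checked from the data.

Consider the criterion
$$\Gamma_\lambda=-2l(\hat\beta_\lambda)+2\hat\phi_\lambda\,df_\lambda . \tag{4}$$
If $\phi$ is known, $\hat\phi_\lambda=\phi$ gives $AIC$. Otherwise we use the Pearson estimate from the candidate itself,
$$\hat\phi_\lambda=\frac1n\sum_i\frac{\{y_i-b'(\hat\theta_{\lambda i})\}^2}{b''(\hat\theta_{\lambda i})}.$$

**Theorem 3.1.** *Assume (B1)–(B4). For either choice of $\hat\phi_\lambda$, a minimizer of (4) over $\Lambda$ satisfies the conclusions of Theorem 2.1.*

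The GLM theorem of FHS assumes that the approximation error of the full model is of larger order than $d$, so that the term $2df_\lambda$ is negligible beside the loss. Theorem 3.1 has no such requirement. For binary responses and $\max_ih_i=O(\ell^{-17})$, it suffices that the optimal loss exceed $\ell^{35}$.

Both theorems rest on the following uniform version of Stein's identity. The linear model is included by taking $b(\theta)=\theta^2/2$, $\Theta=\mathbb R$ and $\phi=\sigma^2$.

**Theorem 3.2.** *Assume (B1), (B4) and $s/m\to0$. There is a constant $C$ such that, with probability tending to one, every admissible $\lambda$ satisfies*
$$\big|\varepsilon^T(\hat\theta_\lambda-\theta_0)-\phi\,df_\lambda\big|\le\frac{C(L_\lambda+r)}{\sqrt\ell},\qquad df_\lambda\le C\ell\,(L_\lambda+r).$$

The difficulty is that $df_\lambda$ jumps whenever a variable crosses a threshold, and discrete responses could place many variables at a threshold together. We prove an approximate Stein identity and apply it to two functions of the data. One gives the degrees of freedom. The other shows that few variables are near a threshold.

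## 4. Counterexamples

The first example shows that the quantity $\sum_ih_i^{q/2}$ in Lemma 2.2 is the correct threshold, up to logarithms.

**Proposition 4.1.** *For every $q\ge4$ there is a sequence of linear models with $X^TX/n=I$, $d\ell^2/n\to0$, and iid errors with uniformly bounded $q$th moments, such that the Lasso satisfies*
$$\inf_{\lambda\ge0}L_\lambda=\ell^{2-q}\sum_ih_i^{q/2}.$$
*This quantity grows polynomially in $n$. Yet each criterion of Section 2.1, minimized over $[0,\infty)$, has $L_{\hat\lambda}/\inf_\lambda L_\lambda\ge5/4-o_p(1)$.*

FHS use $k_\lambda$ as the degrees of freedom for SCAD. The second example shows that this choice does not extend to the whole path.

**Proposition 4.2.** *Let $X^TX/n=I$, $d\to\infty$, $d/n\to0$ and $\varepsilon\sim N(0,I)$. Use SCAD with $a>2$, and let $\mu=X\beta_0$ with every $\beta_{0j}=4a/\sqrt n$. If $df_\lambda$ is replaced by $k_\lambda$, there is a $c>0$ such that each criterion of Section 2.1, minimized over $[0,\infty)$, satisfies*
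$$P\{L_{\hat\lambda}\ge(1+c)\inf_\lambda L_\lambda\}\to1 .$$

In this example $\inf_\lambda L_\lambda/d\to_p1$. With bounded predictors and $d=\lfloor\sqrt n\rfloor$, say, Theorem 2.1 shows that using (2) restores efficiency.

## 5. Concluding Remarks

The classical criteria remain efficient when shrinkage matters and when $d\gg n$, without Gaussian errors or a known dispersion. The powers of $\ell$ in (B4) are large and have not been optimized, so the results should be read as asymptotic statements. They do not cover candidate models of size proportional to $n$, non-canonical links, or designs that violate (B1).

## Appendix A

This appendix proves Theorem 3.2. Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that do not depend on $n$, $\lambda$ or the level $K$ introduced below.

Replace $X$ by $X/\sqrt n$ and $(\beta,\lambda)$ by $\sqrt n(\beta,\lambda)$. Since $np_\lambda(t)=p_{\sqrt n\lambda}(\sqrt nt)$, this preserves fitted values and degrees of freedom. Redefine $b$ outside $\Theta$ by continuing $b''$ as a constant on each side. Admissible fits remain stationary, with the same loss and degrees of freedom. Now $b''$ is Lipschitz and $b_-\le b''\le C$ on $\mathbb R$, so
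$$b_-\|\hat\theta_\lambda-\theta_0\|^2\le L_\lambda\le C\|\hat\theta_\lambda-\theta_0\|^2 .$$

Write $\|v\|_{(m)}=\max_{|U|\le m}\|v_U\|$, and let $\|\cdot\|_*$ be the dual norm. The unit ball of $\|\cdot\|_*$ is the convex hull of the $m$-sparse unit vectors. By (B1), $\|X^Tu\|_{(m)}\le C\|u\|$. In particular $h_i=\|x_i\|_{(m)}^2\le C$, and the columns of $X$ have bounded norm.

Let $F(\beta)=\sum_i\{b(x_i^T\beta)-\mu_ix_i^T\beta\}$, $H=\nabla^2F(\beta)$ and $\kappa_0=b_-\kappa_->\gamma$. For every $\beta$ and every $m$-sparse $v$,
$$v^THv\ge\kappa_0\|v\|^2,\qquad\|Hv\|_{(m)}\le C\|v\|. \tag{5}$$
Since $-\gamma I\preceq P_S\preceq0$, admissible fits have $k_\lambda\le df_\lambda\le Ck_\lambda$. We use four scales:
$$\alpha=\ell^{-2},\qquad\vartheta=\ell^{-3},\qquad\tau=\ell^{-4}/2,\qquad\delta=\ell^{-7}.$$

### A.1 Truncation

Let $\xi_i$ be $\varepsilon_i1\{h_i\varepsilon_i^2\le\delta^2\}$ minus its mean, and let $t_i=E[\varepsilon_i^21\{h_i\varepsilon_i^2>\delta^2\}]$. Then $\sqrt{h_i}\,\xi_i$ ranges over an interval of length $2\delta$ containing zero, and $|\operatorname{Var}\xi_i-\operatorname{Var}\varepsilon_i|\le2t_i$. Put
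$$\hat z=X^T\varepsilon,\qquad\bar z=X^T\xi,\qquad Q=\sup_{\|v\|_*\le1}\sum_i\xi_i^2(x_i^Tv)^2 .$$

**Lemma A.1.** *We have $EQ^2\le C\ell^2$. Also, with probability tending to one,*
$$\|\bar z\|_\infty\le C\sqrt\ell,\qquad\max_j\sum_i\xi_i^2x_{ij}^2\le C,\qquad\|\hat z-\bar z\|_{(m)}\le\ell^{-4}\sqrt r. \tag{6}$$

*Proof.* The first two bounds in (6) follow from Bernstein's inequality and a union bound, since $|\xi_ix_{ij}|\le2\delta$.

For the third, symmetrize the sum of the vectors $v_i=x_i\varepsilon_i1\{h_i\varepsilon_i^2>\delta^2\}$ with random signs. Given the $v_i$, its $j$th coordinate $Y_j$ is sub-Gaussian with variance proxy $\nu_j=\sum_iv_{ij}^2$. With $0/0=0$,
$$\|Y\|_{(m)}^2\le\max_j(Y_j^2/\nu_j)\sum_i\|v_i\|_{(m)}^2,$$
and the maximum has conditional mean at most $C\ell$. Thus $E\|\hat z-\bar z\|_{(m)}^2\le C\ell\sum_ih_it_i=o(r\ell^{-8})$.

The bound on $Q$ uses covering arguments familiar from restricted isometry theory (Rudelson and Vershynin, 2008; Haviv and Regev, 2017). Put $u_i=2\delta x_i/\sqrt{h_i}$, or $u_i=0$ if $h_i=0$, so that $|\xi_ix_i^Tv|\le|u_i^Tv|$. We use two standard bounds for a seminorm $\max_{i\le n}|u_i'^Tv|$.

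- If all $\|u_i'\|\le R$, the Euclidean unit ball is covered by $\exp(CR^2\ell/t^2)$ balls of radius $t$ (the dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986).
- If all $\|u_i'\|_\infty\le R$, the set $\{\|v\|_1\le1\}$ is covered by $(2d+1)^{\lceil CR^2\ell/t^2\rceil}$ such balls (Maurey's method; see Rudelson and Vershynin, 2008).

Split $u_i$ into its $m$ largest entries, of Euclidean norm at most $2\delta$, and the rest, of supremum norm at most $2\delta/\sqrt m$. An $m$-sparse unit vector has $\|v\|_1\le\sqrt m$. For $t\le\delta$, intersecting the two covers gives a deterministic $t$-net of the $m$-sparse unit vectors, in the seminorm $\max_i|u_i^Tv|$, of log-cardinality at most $C\delta^2\ell^2/t^2\le C/t^2$.

For $v$ in the net, $\#\{i:|\xi_ix_i^Tv|>t\}$ is a sum of independent indicators with mean at most $C/t^2$. The maximum $W_t$ of these counts over the net therefore satisfies $Ee^{W_t}\le e^{C/t^2}$, so $(EW_t^2)^{1/2}\le C/t^2$. Every $m$-sparse unit vector has at most $W_t$ indices with $|\xi_ix_i^Tv|>2t$. Hence
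$$Q\le16+16\sum_tt^2W_t,$$
where $t$ runs over the at most $C\ell$ values $\delta/2,\delta/4,\dots$ that are at least $n^{-1/2}$. Minkowski's inequality completes the proof. ∎

### A.2 Stationary points

For $z\in\mathbb R^d$, consider the objective
$$O_{\lambda,z}(\beta)=F(\beta)-z^T\beta+\sum_jp_\lambda(|\beta_j|).$$
Fits are its stationary points at $z=\hat z$. Put $\omega=1+\gamma$, and associate with a stationary point the vector
$$w=z-\nabla F(\beta)+\omega\beta. \tag{7}$$
Let $\eta$ be the odd function that vanishes on $[-\lambda,\lambda]$ and inverts $t\mapsto p'_\lambda(t)+\omega t$ on $(\lambda,\infty)$. It is piecewise linear with slopes in $[0,1]$. On the positive axis it has at most three *knots*, which are fixed multiples of $\lambda$, the smallest being $\lambda$. Scalar functions act on vectors coordinatewise. Stationarity is equivalent to
$$\beta=\eta(w),\qquad\Psi(w):=w-\omega\eta(w)+\nabla F(\eta(w))=z .$$
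We call $w$ a *solution* for $(\lambda,z)$. Its *support* is that of $\eta(w)$, and $df(w)$ is defined by (2).

Part (ii) of the next lemma is a sparsity argument of the kind used by Zhang and Zhang (2012) and Wang, Liu and Zhang (2014).

**Lemma A.2.** *(i) Let $w,w'$ be solutions for $(\lambda,z)$ and $(\lambda',z')$, with coefficients $\beta,\beta'$ supported in a set $U$ of size at most $m$. Then*
$$\|\beta'-\beta\|\le C\big(\|(z'-z)_U\|+|\lambda'-\lambda|\sqrt{|U|}\big),\qquad\|(w'-w)-(z'-z)\|_{(m)}\le C\|\beta'-\beta\|.$$

*(ii) There is a constant $C_0\ge1$ with the following property. Suppose $(\lambda,z)$ has a solution with support size at most $K'$, where $1\le K'=o(m)$. Let $\Delta>0$, $\|v\|_\infty\le\Delta/4$ and $\|v'\|_{(m)}\le\Delta\sqrt{K'}$. Then $(\lambda+\Delta,z+v+v')$ has a solution $w'$ with*
$$\#\{j:|w'_j|>\lambda+\Delta/2\}\le C_0K' .$$

*Proof.* (i) The function $p_\lambda(|t|)+\gamma t^2/2$ is convex, and $p'_\lambda(t)$ is Lipschitz in $\lambda$. Subtract the two stationarity equations, multiply by $\beta'-\beta$, and use (5) to get
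$$(\kappa_0-\gamma)\|\beta'-\beta\|^2\le(z'-z)^T(\beta'-\beta)+C|\lambda'-\lambda|\,\|\beta'-\beta\|_1 .$$
This gives the first bound, using stationarity only on $U$. The second bound uses only (5) and (7).

(ii) Let the given solution be $w$, with coefficients $\beta$ and support $S$. Let $\beta'$ minimize $O_{\lambda+\Delta,z+v+v'}$ over vectors with at most $\lfloor m/2\rfloor$ nonzero entries. The minimum exists by (5). Put $D=\beta'-\beta$ and $u=z-\nabla F(\beta)$. The quantity
$$p_{\lambda+\Delta}(|\beta_j'|)-p_{\lambda+\Delta}(|\beta_j|)-u_jD_j+\gamma D_j^2/2$$
is at least $\Delta|D_j|$ for $j\notin S$, because $|u_j|\le\lambda$. For $j\in S$ it is at least $-C\Delta|D_j|$. Comparing the new objective at $\beta'$ and at $\beta$ therefore gives
$$\tfrac12(\kappa_0-\gamma)\|D\|^2+\Delta\|D_{S^c}\|_1\le(v+v')^TD+C\Delta\|D_S\|_1 .$$
Hence $\|D\|\le C\Delta\sqrt{K'}$.

Define $w'$ by (7) for the new problem. Then $\|w'-w-v\|_{(m)}\le C\Delta\sqrt{K'}$. If $j\notin S$ and $|w_j'|>\lambda+\Delta/2$, then $|w'_j-w_j-v_j|\ge\Delta/4$. Since $K'=o(m)$, there are at most $CK'$ such indices, which proves the count.

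Every nonzero coordinate of $\beta'$ satisfies its stationarity equation, so it has $|w'_j|>\lambda+\Delta$. Thus $\beta'$ has at most $C_0K'<\lfloor m/2\rfloor$ nonzero entries. It therefore minimizes the objective along every coordinate and is stationary. ∎

For each power of two $K\le2s$, let $\beta^K$ minimize $\|X\beta-\theta_0\|$ over $K$-sparse vectors. Call $K$ a *level* if
$$K>r/\ell^2\qquad\text{and}\qquad b_-\|X\beta^K-\theta_0\|^2\le\ell^2K .$$
These objects are deterministic. In Lemmas A.3–A.7, $K$ is a level. Define
$$\rho(x)=e^{-(\lambda-|x|)_+/\alpha},\qquad\pi(x)=e^{-\operatorname{dist}(|x|,\,\text{knots})/\alpha},$$
$$N(w)=\sum_j\rho(w_j),\qquad B(w)=\sum_j\pi(w_j).$$
So $N$ is a soft count of active and nearly active variables, and $B$ is a soft count of variables near a knot. We have $\pi\le\rho$. If $w$ has support size $k$, then
$$k\le N(w)\le k+B(w). \tag{8}$$

**Lemma A.3.** *Let $w,w'$ be solutions for $(\lambda,z)$ and $(\lambda',z+v+v')$ with support sizes $O(K)$. Suppose $|\lambda'-\lambda|\le5\vartheta$, $\|v\|_\infty\le\vartheta$ and $\|v'\|_{(m)}\le\vartheta\sqrt K$. Then $\|\beta'-\beta\|\le C\vartheta\sqrt K$ and, with each quantity evaluated at its own tuning parameter,*
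$$N(w')\le2N(w)+CK\ell^{-2},\qquad B(w')\le2B(w)+CK\ell^{-2},$$
$$|df(w')-df(w)|\le C\{B(w)+K\ell^{-2}\}.$$

*Proof.* Lemma A.2(i) gives the first claim and $\|w'-w-v\|_{(m)}\le C\vartheta\sqrt K$. So for all but $CK\vartheta^2/\alpha^2=CK\ell^{-2}$ indices, the signed distance from $|w_j|$ to each knot changes by at most $\alpha/2$. For these indices $\rho$ and $\pi$ change by a factor of at most $e^{1/2}<2$. This proves the bounds on $N$ and $B$.

Each coordinate is in one of three states: inactive, active with $p''=0$, or active with $p''=-\gamma$. A non-exceptional coordinate can change state only if $\pi(w_j)\ge e^{-1/2}$. So at most $C\{B(w)+K\ell^{-2}\}$ coordinates change state.

Write $df=\operatorname{tr}(AH)$, where $A$ is $(H_{SS}+P_S)^{-1}$ padded with zeros. For fixed $H$, changing one state changes $A$ by a bounded matrix of rank at most one, supported on the union of the two supports. This changes $df$ by at most $C$. For fixed states, $df=|S|-\operatorname{tr}(A_{SS}P_S)$. By the resolvent identity, moving $H$ from $\beta$ to $\beta'$ changes this by at most
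$$C\sum_i\|x_{iS}\|^2|x_i^T(\beta'-\beta)|\le C\sqrt K\|\beta'-\beta\|\le C\vartheta K.\qquad∎$$

When $N(w)=O(K)$, put $|v|_w^2=\sum_j\rho(w_j)v_j^2$. The weights lie in $[0,1]$ and sum to at most $m$. Therefore
$$|v|_w\le\|v\|_{(m)},\qquad\sum_i|x_i|_w^2\le CK. \tag{9}$$
If $|v'_j|\le\rho(w_j)|v_j|$ for all $j$, then the Cauchy–Schwarz inequality and duality give
$$|u^Tv'|\le|u|_w|v|_w\ \text{ for all }u,\qquad\|v'\|_*\le|v|_w,\qquad\|Xv'\|\le C|v|_w. \tag{10}$$

**Lemma A.4.** *Let $w$ be a solution for $(\lambda,z)$ with $N(w)=O(K)$.*

*(i) If $\|v\|_{(m)}\le2\delta$, then $(\lambda,z+v)$ has a solution $w'$ with support size $O(K)$ and*
$$\|w'-w\|_{(m)}\le C\|v\|_{(m)}\le C_1\delta,\qquad\|\beta'-\beta\|+|w'-w|_w\le C|v|_w,$$
$$|N(w')-N(w)|\le C\sqrt K\,|v|_w/\alpha .$$

*(ii) If no $|w_j|$ is a knot, then $\nabla\Psi(w)$ has an inverse $J$, which satisfies*
$$\operatorname{diag}\{\eta'(w)\}J=A,\qquad|Jv|_w\le C|v|_w,\qquad J_{jj}\ge c,\qquad(JH)_{jj}\ge c .$$

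*Proof.* (i) The set $U=\{j:|w_j|>\lambda-\alpha\}$ has size at most $eN(w)$. Let $\beta'$ minimize $O_{\lambda,z+v}$ over vectors supported on $U$, and define $w'$ by (7). The argument for Lemma A.2(i) gives
$$\|\beta'-\beta\|+\|w'-w-v\|_{(m)}\le C\|v_U\|\le C|v|_w .$$
This implies the first two bounds. Off $U$ we have $|w'_j|\le\lambda-\alpha+C_1\delta<\lambda$, so $w'$ is a solution. The last bound follows from $|\rho(w'_j)-\rho(w_j)|\le C\rho(w_j)|w'_j-w_j|/\alpha$ and the Cauchy–Schwarz inequality.

(ii) We have $\nabla\Psi=I+(H-\omega I)\operatorname{diag}\{\eta'(w)\}$. Put $J=I+(\omega I-H)A$, and let $P_j$ be the diagonal entries of $P_S$. For $j\in S$, row $j$ of $J$ is $\omega+P_j=1/\eta'(w_j)\ge1$ times row $j$ of $A$. Hence $\operatorname{diag}\{\eta'(w)\}J=A$, and so $\nabla\Psi\,J=I$. The norm bound follows from (5) and $\|v_S\|\le|v|_w$.

For $j\in S$, we have $J_{jj}\ge A_{jj}\ge c$ and $(JH)_{jj}=(\omega+P_j)(1-A_{jj}P_j)\ge1$. For $j\notin S$, we have $J_{jj}=1$ and $(JH)_{jj}=H_{jj}-H_{jS}A_{SS}H_{Sj}$. This is a Schur complement of a matrix whose eigenvalues are at least $\kappa_0-\gamma$, so it is at least $\kappa_0-\gamma$. ∎

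### A.3 An approximate Stein identity

Fix a level $K$ and a deterministic $\lambda\ge\vartheta$. Let $M\ge1$ be a constant, to be chosen in Section A.4 using only the model constants and Lemma A.2. Other constants may depend on $M$. Put
$$g(w)=\frac{N(w)}K+\frac{\|\eta(w)-\beta^K\|}{\ell\sqrt K},\qquad\Omega=\{w:g(w)<7M\}.$$
Let $\chi(w)$ equal $1$ where $g\le5M$ and $0$ where $g\ge6M$, and be linear in $g$ in between.

The set $\Omega$ is bounded and open. By Lemma A.2(i), $\Psi$ is injective on $\Omega$ with Lipschitz inverse. By Lemma A.4(i), $\Psi(\Omega)$ is open, and in the notation of that lemma
$$|g(w')-g(w)|\le\frac{C|v|_w}{\alpha\sqrt K}=o(1). \tag{11}$$

Let $\psi(x)=\int_0^x\pi(t)\,dt$, so that $|\psi|\le6\alpha\rho$. Put $c_\eta=\beta^K$ and $c_\psi=0$. For $f\in\{\eta,\psi\}$ define
$$\Phi_f(\Psi(w))=\chi(w)\{f(w)-c_f\},\qquad w\in\Omega,$$
and $\Phi_f=0$ off $\Psi(\Omega)$. Since $|f'|\le\rho$, Lemma A.4(i), (10) and (11) give
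$$\|\Phi_f\|_*\le C\ell\sqrt K,\qquad\|\Phi_f(\Psi(w)+v)-\Phi_f(\Psi(w))\|_*\le C\ell^3|v|_w \tag{12}$$
for $w\in\Omega$ and $\|v\|_{(m)}\le2\delta$.

For the proof only, let $\zeta\in\mathbb R^d$ be independent of the data, with independent coordinates of density $e^{-|t|}/2$. Put $\tilde z=\bar z+\tau\zeta$. When $\tilde z\in\Psi(\Omega)$, write $\tilde w$ for its preimage in $\Omega$. Otherwise, expressions multiplied by $\chi(\tilde w)$ are taken to be zero. Almost surely no $|\tilde w_j|$ is a knot, because the Lipschitz map $\Psi$ sends null sets to null sets.

Let $E_i$ denote integration over $\xi_i$ alone, and define
$$Z_f=\sum_i(I-E_i)\big[\xi_ix_i^T\Phi_f(\tilde z)\big],\qquad V=\{j:\operatorname{dist}(|\tilde w_j|,\text{knots})\le C_1\delta\}.$$

**Lemma A.5.** *We have $EZ_f^2\le C\ell^8K$. For every value of the data, $E_\zeta[\chi(\tilde w)|V|]\le CK\ell^{-3}$.*

*Proof.* The operators $D_i=I-E_i$ are commuting orthogonal projections. For square-integrable $Y_i$ this gives $E[D_iY_i\,D_jY_j]=E[D_jY_i\,D_iY_j]$, and hence
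$$E\Big(\sum_iD_iY_i\Big)^2\le\sum_iEY_i^2+\sum_{i\ne j}E(D_jY_i)^2 .$$
This is a product-space counterpart of the second order Stein formula of Bellec and Zhang (2021); see Decreusefond and Halconruy (2019) for the underlying calculus.

Take $Y_i=\xi_ix_i^T\Phi_f(\tilde z)$. By (12), the first sum is at most $C\ell^2K\,EQ$. Next, $E(D_jY_i)^2$ is half the mean squared change in $Y_i$ when $\xi_j$ is replaced by an independent copy $\xi'_j$. The change vanishes unless one of the two arguments of $\Phi_f$ lies in $\Psi(\Omega)$. By exchangeability and (12), the second sum is at most
$$C\ell^6E\Big[1\{\tilde z\in\Psi(\Omega)\}\,Q\sum_j(\xi_j-\xi'_j)^2|x_j|^2_{\tilde w}\Big]\le C\ell^6K\,E[Q(Q+1)].$$
Here we used $\sum_j\xi_j^2|x_j|_{\tilde w}^2\le N(\tilde w)Q$ and (9). Lemma A.1 gives the first claim.

For the second, let $\psi_0(x)=\int_0^x1\{\operatorname{dist}(|t|,\text{knots})\le C_1\delta\}\,dt$, so that $|\psi_0|\le C\delta\rho$. The function $\chi(\tilde w)\psi_0(\tilde w_j)$ of $\tilde z$ is Lipschitz with compact support. Integration by parts in $\zeta_j$ gives
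$$E_\zeta\big[\chi\,1\{j\in V\}J_{jj}\big]=E_\zeta\Big[\psi_0(\tilde w_j)\Big\{\frac{\chi\operatorname{sgn}\zeta_j}{\tau}-\frac{\partial\chi}{\partial\tilde z_j}\Big\}\Big].$$
By (11), the term in braces is at most $C/\tau$ in absolute value, and it vanishes off $\Psi(\Omega)$. Summing over $j$ and using $J_{jj}\ge c$ gives the bound $C\delta K/\tau\le CK\ell^{-3}$. ∎

**Lemma A.6.** *Suppose that (6) holds, $\tilde z=\Psi(\tilde w)$ with $g(\tilde w)\le4M$, and no $|\tilde w_j|$ is a knot. Let $G=\operatorname{diag}\{f'(\tilde w)\}$, and evaluate $J$ and $H$ at $\tilde w$. Then*
$$\big|\bar z^T\{f(\tilde w)-c_f\}-\phi\operatorname{tr}(GJH)\big|\le|Z_f|+C\sqrt{K|V|}+CK\ell^{-2}.$$

*Proof.* Write $w=\tilde w$ and $\beta=\eta(w)$. Replacing $\xi_i$ by another possible value $\xi_i'$ adds $v=x_i(\xi_i'-\xi_i)$ to $\tilde z$, with $\|v\|_{(m)}\le2\delta$. Let $w'$ be given by Lemma A.4(i). By (11), $\chi(w')=\chi(w)=1$. Define the remainders
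$$R_f=f(w')-f(w)-\operatorname{diag}\{f'(w)\}(w'-w),$$
$$R_F=\nabla F(\beta')-\nabla F(\beta)-H(\beta'-\beta).$$
They satisfy the following bounds.

- Only coordinates in $V$ can cross a knot. So $R_\eta$ is supported on $V$, and $\|R_\eta\|\le C|v|_w$.
- Since $\log\pi$ is $1/\alpha$-Lipschitz, $|(R_\psi)_j|\le C(\delta/\alpha)\rho(w_j)|w'_j-w_j|$.
- Since $b''$ is Lipschitz, $\|R_F\|_{(m)}\le C\|X(\beta'-\beta)\|^2\le C\delta|v|_w$.

The equation $\Psi(w')-\Psi(w)=v$ reads $w'-w=J\{v-(H-\omega I)R_\eta-R_F\}$. Using (10) and Lemma A.4(ii), we obtain
$$\big|x_i^T\{f(w')-f(w)\}-x_i^TGJv\big|\le C|v|_w\{q_i+(\delta/\alpha)|x_i|_w\}, \tag{13}$$
where
$$q_i^2=\sum_{j\in V}\big[x_{ij}^2+\{x_i^TGJ(H-\omega I)\mathbf e_j\}^2\big]$$
and $\mathbf e_j$ is the $j$th coordinate vector. By (5), (10) and Lemma A.4(ii), $\|XGJ(H-\omega I)\mathbf e_j\|\le C$. Hence $\sum_iq_i^2\le C|V|$.

Multiply the difference inside (13) by $\xi'_i$, integrate over $\xi'_i$, and sum over $i$. We have $E\xi_i'=0$ and $E_{\xi_i'}|\xi'_i(\xi'_i-\xi_i)|\le C(1+|\xi_i|)$. Also $\sum_i(1+\xi_i^2)|x_i|_w^2\le CK$ by (6). The Cauchy–Schwarz inequality gives
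$$\Big|\sum_iE_i[\xi_ix_i^T\Phi_f(\tilde z)]-\sum_i\operatorname{Var}(\xi_i)\,x_i^TGJx_i\Big|\le C\sqrt{K|V|}+CK\delta/\alpha .$$

It remains to replace $\operatorname{Var}\xi_i$ by $\phi b''(x_i^T\beta)$, which turns the second sum into $\phi\operatorname{tr}(GJH)$. Note that $|x_i^TGJx_i|\le C|x_i|_w^2\le Ch_i$. If $h_i\operatorname{Var}\varepsilon_i>2\delta^2$, then $t_i\ge\operatorname{Var}(\varepsilon_i)/2\ge c$, so the replacement in row $i$ costs at most $Ch_it_i$. In the other rows $|x_i|_w\le C\delta$, and
$$|\operatorname{Var}\xi_i-\phi b''(x_i^T\beta)|\le2t_i+C|x_i^T\beta-\theta_{0i}|.$$
The total cost is therefore at most
$$C\sum_ih_it_i+C\delta\sqrt K\,\|X\beta-\theta_0\|.$$
This is at most $CK\ell^{-2}$, by (B4), $r<\ell^2K$ and $\|X\beta-\theta_0\|\le C\ell\sqrt K$. ∎

### A.4 Uniformity in the tuning parameter

For each level $K$, put
$$\lambda_K=a^{-1}\min\{|\beta^K_j|:|\beta_j^K|>a\ell^2\sqrt K/2\},$$
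with $\lambda_K=0$ if the set is empty or the penalty is the Lasso. Let $I_K$ be the set of $\lambda\ge0$ within $\ell^2\sqrt K$ of $0$ or of $\lambda_K$. The *grid* at level $K$ consists of the positive multiples of $\vartheta$ within distance one of $I_K$. It has at most $C\ell^5\sqrt K$ points.

Let $\mathcal E$ be the event on which:

- the bounds (6) hold;
- $|\varepsilon^T(X\beta^K-\theta_0)|\le\ell\|X\beta^K-\theta_0\|$ for every power of two $K\le2s$;
- $E_\zeta Z_f^2\le K^2\ell^{-3}$ for both $f$, every level $K$ and every grid point.

By Chebyshev's inequality, the second condition fails with probability at most $C/\ell$. By Lemma A.5 and Markov's inequality, the third fails with probability at most
$$\sum_{\text{levels }K}C\ell^5\sqrt K\cdot\frac{\ell^{11}}K\le\frac{C\ell^{17}}{\sqrt r}\to0 .$$
Thus $P(\mathcal E)\to1$.

**Lemma A.7.** *On $\mathcal E$, let $w$ be a solution for $(\lambda,\hat z)$ with $\operatorname{dist}(\lambda,I_K)\le1/2$, $N(w)\le MK$ and $\|\beta-\beta^K\|\le M\ell\sqrt K$. Then*
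$$B(w)\le CK\ell^{-3/2},\qquad|\hat z^T(\beta-\beta^K)-\phi\,df(w)|\le CK\ell^{-3/2}.$$

*Proof.* Choose a grid point in $[\lambda+4\vartheta,\lambda+5\vartheta]$ and apply Section A.3 there. With the data fixed, $\|\tau\zeta\|_\infty\le\vartheta$ has probability at least $1-de^{-2\ell}$. By Markov's inequality, each of the three bounds
$$|Z_\eta|\le3K\ell^{-3/2},\qquad|Z_\psi|\le3K\ell^{-3/2},\qquad\chi(\tilde w)|V|\le CK\ell^{-3}$$
has probability at least $8/9$. Choose $\zeta$ satisfying all four conditions and avoiding the null set on which a knot occurs.

By (6), $\|\bar z-\hat z\|_{(m)}\le\vartheta\sqrt K$. Lemma A.2(ii) provides a solution for $\tilde z$ at the grid point, with support size $O(K)$. By Lemma A.3 it has $g\le3M+o(1)\le4M$. So it is $\tilde w$, and $\chi(\tilde w)=1$.

Apply Lemma A.6 with $f=\psi$. Using the integral of a window as a test function is the device of the concentration inequality approach to Stein's method (Chen, Goldstein and Shao, 2011). Here
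$$\operatorname{tr}(GJH)=\sum_j\pi(\tilde w_j)(JH)_{jj}\ge cB(\tilde w),$$
$$|\bar z^T\psi(\tilde w)|\le C\sqrt\ell\,\alpha N(\tilde w)\le CK\ell^{-3/2}.$$
Therefore $B(\tilde w)\le CK\ell^{-3/2}$. With $f=\eta$ we have $\operatorname{tr}(GJH)=df(\tilde w)$, so the coefficients $\tilde\beta$ of $\tilde w$ satisfy
$$|\bar z^T(\tilde\beta-\beta^K)-\phi\,df(\tilde w)|\le CK\ell^{-3/2}.$$
Lemma A.3, applied from $\tilde w$ to $w$, gives $B(w)+|df(w)-df(\tilde w)|\le CK\ell^{-3/2}$. Finally,
$$|(\hat z-\bar z)^T(\beta-\beta^K)|+|\bar z^T(\beta-\tilde\beta)|\le C\vartheta\ell K+C\vartheta\sqrt\ell K\le CK\ell^{-2}.\qquad∎$$

*Proof of Theorem 3.2.* Work on $\mathcal E$. Take an admissible fit $\beta$ at $\lambda$, with support size $k$ and loss $L$, and put $T=\varepsilon^T(X\beta-\theta_0)$. Let $K$ be the least power of two that is at least $\max(k,1)$. By the definition of $\beta^K$ and (B1),
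$$b_-\|X\beta^K-\theta_0\|^2\le L,\qquad\|\beta-\beta^K\|\le C_2\sqrt L$$
for a constant $C_2$. Since
$$T=\varepsilon^T(X\beta^K-\theta_0)+\hat z^T(\beta-\beta^K), \tag{14}$$
we obtain
$$|T|\le C\sqrt L\,\big(\ell+\sqrt{K\ell}+\ell^{-4}\sqrt r\big). \tag{15}$$
If $K\le(L+r)/\ell^2$, both assertions follow from (15) and $df\le CK$. Assume from now on that $K>(L+r)/\ell^2$. Then $K$ is a level, $K\ge\ell^{32}$ and $k>K/2$.

*Step 1: we may assume $\lambda\in I_K$.* Suppose $\lambda>\ell^2\sqrt K$. The score satisfies $\|\hat z-\nabla F(\beta)\|_\infty\le C\ell\sqrt K<\lambda$. For the Lasso this contradicts $k>0$. For the other penalties it forces $|\beta_j|\ge a\lambda-C\ell\sqrt K$ on the support.

If every active $|\beta_j|$ exceeds $a\lambda$, then $\beta$ is also a fit at $\ell^2\sqrt K\in I_K$, with the same degrees of freedom. Otherwise the smallest active $|\beta_j|$ is within $C\ell\sqrt K$ of $a\lambda$. Since $\|\beta-\beta^K\|_\infty\le C_2\ell\sqrt K$, the support is exactly $\{j:|\beta_j^K|>a\ell^2\sqrt K/2\}$. Hence $|\lambda-\lambda_K|\le C\ell\sqrt K$, and $\lambda\in I_K$.

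*Step 2: the hypotheses of Lemma A.7 hold.* We do not yet know that $N=O(K)$ at the fit, so we approach it from larger tuning parameters. Set $M=\max(2C_0+3,\,C_2+1)$. Let $w_0$ correspond to $\beta$. For $0<\Delta\le2\alpha\ell$, let $w_\Delta$ be the solution for $(\lambda+\Delta,\hat z)$ given by Lemma A.2(ii) with $K'=K$ and $v=v'=0$. Each $w_\Delta$ has support size at most $C_0K$. By Lemma A.2(i), its coefficients are within $M\ell\sqrt K$ of $\beta^K$.

At $\Delta=2\alpha\ell$, all but $C_0K$ coordinates have $\rho\le e^{-\ell}$, so $N(w_\Delta)\le(C_0+1)K$. Decrease $\Delta$ to zero in finitely many steps of length at most $\vartheta$. If $N\le(C_0+1)K$ at one step, then $N\le MK$ at the next, by Lemma A.3. Lemma A.7 then gives $B\le K$ there, and (8) restores the bound $N\le(C_0+1)K$. By induction, Lemma A.7 applies to $w_0$.

*Step 3: conclusion.* By (14) and Lemma A.7,
$$|T-\phi\,df|\le C\ell^2\sqrt K+CK\ell^{-3/2}\le CK\ell^{-3/2}.$$
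In the present case (15) gives $|T|\le C\sqrt{K\ell L}$, while $df>K/2$. It follows that $K\le C\ell L$. Hence $df\le C\ell L$ and $|T-\phi\,df|\le CL/\sqrt\ell$. ∎

## Appendix B

*Proof of Lemma 2.1.* Let $S$ attain the minimum risk $R_*$, and put $j=d-|S|$. Either assumption forces $R_*\to\infty$. Adding a variable increases the risk by at most $\sigma^2$, so it suffices to show that $j=o(R_*)$.

Restrict the assumed sums to supersets of $S$. Under (A3), $2^j(R_*+\sigma^2j)^{-q}\to0$, so $j=O(\log R_*)$. Under (A3\*), $t^{R_*}(1+t^{\sigma^2})^j\to0$, so $\limsup j/R_*\le\log(1/t)/\log(1+t^{\sigma^2})$. Let $t\uparrow1$. ∎

*Proof of Lemma 2.2.* In case (i), the sum in (B4) is at most $C\ell^{7q-14}\sum_ih_i^{q/2}\le Cr\ell^{-14}$. In case (ii), it is at most $Cn\exp(-c'\ell^{3/2})$ for some $c'>0$, which tends to zero. ∎

*Proof of Theorems 2.1 and 3.1.* All bounds below are uniform over admissible $\lambda$. Put $u_\lambda=(1+k_\lambda+L_\lambda)/n$, and consider any criterion of the form (4) with
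$$|\hat\phi_\lambda-\phi|\le O_p(1)\,(\sqrt{u_\lambda}+u_\lambda). \tag{16}$$
With $D_0=2\sum_i\{b(\theta_{0i})-y_i\theta_{0i}\}$, which does not depend on $\lambda$,
$$\Gamma_\lambda-D_0-L_\lambda=2\{\phi\,df_\lambda-\varepsilon^T(\hat\theta_\lambda-\theta_0)\}+2(\hat\phi_\lambda-\phi)df_\lambda .$$
Theorem 3.2 controls the first term. Together with $k_\lambda\le df_\lambda\le Cs$, it also gives
$$df_\lambda(\sqrt{u_\lambda}+u_\lambda)\le C\big(\ell\sqrt{s/n}+\ell s/n\big)(L_\lambda+r)$$
with probability tending to one. By (B3),
$$\sup_\lambda\frac{|\Gamma_\lambda-D_0-L_\lambda|}{L_\lambda+r}\to_p0 .$$
Comparing $\Gamma_{\hat\lambda}$ with $\Gamma_\lambda$ for $\lambda\in\Lambda$ gives (3). It remains to verify (16) for each criterion. It is trivial when $\phi$ is known.

For the Pearson estimate, put $\Delta_i=\hat\theta_{\lambda i}-\theta_{0i}$. The $i$th summand differs from $\varepsilon_i^2/b''(\theta_{0i})$ by at most $C\{(\varepsilon_i^2+|\varepsilon_i|)|\Delta_i|+\Delta_i^2\}$. By (B2) and the Cauchy–Schwarz inequality,
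$$|\hat\phi_\lambda-\phi|\le O_p(n^{-1/2})+O_p(1)\sqrt{L_\lambda/n}+CL_\lambda/n,$$
which implies (16). In the linear model this shows that $\hat\sigma^2_\lambda$ satisfies (16).

Each of $n\exp(AIC_\lambda)$, $n\,GCV_\lambda$ and $n\exp\{AIC_{c,\lambda}-2/(n-2)\}$ equals $n\hat\sigma_\lambda^2+2\hat\phi_\lambda df_\lambda$ with
$$\hat\phi_\lambda=\hat\sigma_\lambda^2\{1+O((1+k_\lambda)/n)\}.$$
Up to the constant $\|y\|^2$ this has the form (4), and (16) holds.

For $C_p$, take $\hat\phi_\lambda=\tilde\sigma^2$, and let $\Pi$ project onto the orthogonal complement of the columns of $X$. By (B2), $\|\Pi\varepsilon\|^2=\sigma^2(n-\operatorname{rank}X)+O_p(\sqrt n)$. Also $\|\Pi\mu\|^2\le L_\lambda$ for every $\lambda$. Expanding $\|\Pi y\|^2$ gives (16). ∎

In the last two proofs we use the rescaling of Appendix A. We write each criterion as $\Gamma_\lambda=RSS_\lambda+2\hat\phi_\lambda k_\lambda$, where $RSS_\lambda=n\hat\sigma_\lambda^2$ and $\hat\phi_\lambda\ge0$ is as above.

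*Proof of Proposition 4.1.* Take a one-way layout with $d\to\infty$ groups of size $\nu=\lfloor d^{1/q}\rfloor$. Then $n=d\nu$ and $h_i=1/\nu$. Put $t=\ell\sqrt\nu$ and
$$\varepsilon_i=(1-t^{2-q})^{1/2}G_i+tW_i .$$
Here all variables are independent, $G_i$ is standard normal, and $W_i$ is symmetric on $\{0,\pm1\}$ with $P(W_i\ne0)=t^{-q}$. The errors have variance one and bounded $q$th moments. Choose $\mu$ orthogonal to the columns of $X$ with
$$\|\mu\|^2=\ell^2nt^{-q}=\ell^{2-q}\sum_ih_i^{q/2}.$$
This grows polynomially, and it is the optimal loss, attained by the zero fit.

The Lasso soft-thresholds $\hat z$. With probability tending to one, every $\hat z_j$ is within $2\sqrt\ell$ of $\ell$ times the sum of the $W_i$ in group $j$. The number $n_1$ of groups with a nonzero sum is binomial, and $n_1=(1+o_p(1))nt^{-q}$.

Up to a constant, $RSS_\lambda=\sum_j\min(\hat z_j^2,\lambda^2)$. So every $\lambda\ge\ell/2$ has $RSS_\lambda-RSS_{\ell/4}\ge3n_1\ell^2/16$. On the other hand $k_{\ell/4}=n_1$, and $\hat\phi_{\ell/4}=O_p(1)$ because $\|y\|^2=O_p(n)$. Hence $\hat\lambda<\ell/2$ with probability tending to one, and then
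$$L_{\hat\lambda}\ge\|\mu\|^2+n_1(\ell/2-2\sqrt\ell)^2=(5/4+o_p(1))\|\mu\|^2.\qquad∎$$

*Proof of Proposition 4.2.* The least squares coefficients $Y_j$ are iid copies of $Y\sim N(4a,1)$, and $\hat\beta_{\lambda j}=Y_j+f_\lambda(Y_j)$. The function $f_\lambda$ is continuous and odd. It has slope $-1$ for $|y|<\lambda$, slope $1/(a-2)$ for $2\lambda<|y|<a\lambda$, and slope zero elsewhere.

Since $RSS_\lambda=RSS_0+O_p(d)$ uniformly, $\hat\phi_\lambda\to_p1$ uniformly. The functions $f_\lambda(y)$ are continuous in $\lambda\in[0,\infty]$ and bounded by $|y|$. The uniform law of large numbers, the Glivenko–Cantelli theorem and Stein's identity give, uniformly in $\lambda$,
$$(\Gamma_\lambda-\Gamma_0)/d\to_pEf_\lambda(Y)^2-2P(|Y|<\lambda),$$
$$L_\lambda/d\to_pR(\lambda):=1+Ef_\lambda(Y)^2-2P(|Y|<\lambda)+\frac2{a-2}P(2\lambda<|Y|<a\lambda).$$
The first limit is continuous and vanishes at zero. It is negative for small $\lambda>0$, because $|f_\lambda|\le\lambda$. So there is a $\lambda_0>0$ with $P(\hat\lambda\ge\lambda_0)\to1$.

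The density of $|Y|$ is proportional to $e^{-y^2/2}\cosh(4ay)$. It increases on $[0,3a]$, since the concave function $4a\tanh(4ay)-y$ is nonnegative at both endpoints. For $\lambda\le3$, the last two terms of $R(\lambda)$ therefore have a nonnegative sum, and
$$R(\lambda)\ge1+E[Y^21\{|Y|<\lambda\}].$$
The same monotonicity gives $E[Y^2\mid |Y|<3]\ge3$. So for $\lambda\ge3$,
$$R(\lambda)\ge1+E[(Y^2-2)1\{|Y|<3\}]\ge1+P(|Y|<3).$$
Thus $\inf_{\lambda\ge\lambda_0}R(\lambda)>1=R(0)$, which proves the claim. ∎
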